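# Nearly Quadratic Size Lower Bounds for Shallow and Horn Formulations of Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Smith, Dinh and Thai give two stochastic programs for Cost-aware Targeted Viral Marketing (CTVM). The first, T-EXACT, lists the transitive closure of each cascade graph and can have quadratically many non-zeros. The second, E-EXACT, aims at a size linear in the number of edges. We show that small size and a strong linear relaxation are incompatible in two classes of formulations whose constraints do not depend on the node benefits. *Shallow* formulations have acyclic dependencies of small depth and use the seed variables monotonically; they include both programs on our instances. *Horn* formulations bound one variable per constraint and may have any depth and cycles. For every $\delta>0$ there are $\eta>0$ and graphs with $O(n)$ nodes and at most $n^{1+\delta}$ edges on which every such formulation with at most $n^{2-\delta}$ non-zeros is weaker than T-EXACT by a factor $n^\eta$. As a by-product, we obtain $n\times n$ matrices whose SUM-circuit complexity exceeds their OR-circuit complexity by a factor $n^{1-o(1)}$, which is the optimal exponent.

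## I. Introduction

Exact methods for Influence Maximization (IM) [2] and its generalization CTVM describe a cascade by linear constraints and pass them to an integer programming solver. The solver's work depends on the number of non-zeros and on the quality of the linear relaxation.

Li et al. [1] meet the first difficulty in the paper that introduces TipTop. Their program T-EXACT bounds the activation of a node by the sum of the seed variables of all its ancestors. Even a sparse cascade graph can then contribute quadratically many non-zeros. They therefore propose E-EXACT, which passes activation along edges. However, its relaxation can count a fractional seed once for every path. This raises a question: *can a better design be about as small as E-EXACT and about as strong as T-EXACT?*

The usual lower-bound methods do not reach this question. Extension complexity counts inequalities, and T-EXACT has only linearly many. Encoding arguments fail because the sparse graph is itself a short description of the closure. There is no computational obstacle either, since all ancestor sums can be estimated in nearly linear time [7].

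We answer the question negatively for two classes, defined in Section III. For every $\delta\in(0,1)$ we construct an acyclic graph with at most $3n$ nodes and $n^{1+\delta}$ edges, for which the following hold with $\eta=\Omega(\delta/\ln(2/\delta))$ and large $n$.

- **Shallow formulations** of depth at most $n^\eta$ and size at most $n^{2-\delta}$ allow activations $n^\eta$ times larger than T-EXACT does (Theorem 1). For a suitable diffusion model and benefit vector, the two-stage program has integrality gap at least $n^\eta$, while T-EXACT has none (Corollary 1).
- **Horn formulations** of size at most $n^{2-\delta}$ have integrality gap at least $n^\eta$ on one deterministic cascade with unit costs (Theorem 2). Depth and cycles are unrestricted.
- **Linear circuits** with nonnegative weights need $\Omega(n^{2-\delta})$ wires to compute the reachability matrix, even if they may overcount by a factor $n^\eta$ (Corollary 2). The best earlier separation known to us is $\Omega(n^{3/2}/\log^2 n)$ wires against $O(n)$ for OR-circuits, for exact computation [10].

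All bounds are unconditional and allow arbitrary real coefficients. They do not cover unrestricted linear programs, or constraints built from the benefits, such as TipTop's sampled program.

**Organization.** Section II reviews earlier work and Section III defines the two classes. Section IV constructs the network. Section V proves the lower bounds, and Section VI concludes.

## II. Related Work and Linear Circuits

**Exact influence maximization.** Wu and Küçükyavuz [3] generate submodular cuts for the two-stage program. Chen et al. [4] shrink the closure formulation by aggregating nodes. Recent algorithms reach the ratio $1-1/e-\epsilon$ in nearly linear time for every budget [5], [6]. Lower bounds for sketches of coverage functions [9] count bits, so they cannot exceed the description length of the graph. We know of no earlier lower bound on the non-zeros of a cascade formulation that is polynomially larger than the number of edges.

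**Linear circuits.** A matrix can be computed with OR gates, which tolerate repeated paths, or with SUM gates, which do not. The closest work to ours is the separation of these models by Find et al. [10]; see also the survey [11].

**Techniques.** Charging wires to small rectangles goes back to Nechiporuk, Mehlhorn and Pippenger (see [11]). Comparing unique with multiple intersections on large rectangles comes from work on set disjointness [12], [13]. Katz [14] used a random submatrix of a structured matrix to obtain a separation. Lemma 2 is the Kővári–Sós–Turán count [15], and Lemma 3 adapts standard sampling arguments [16], [17]. Multiplying primal by dual solutions follows Yannakakis [8]. Our additions are the unique-path estimate of Lemma 1 and the two arguments of Section V, which turn a rectangle bound into a bound on non-zeros.

## III. Models and Problem Definitions

A CTVM instance consists of a distribution over directed graphs, called *realizations*, together with node costs, node benefits $b(v)$, and a budget. The goal is an affordable seed set that maximizes the expected benefit of the nodes it reaches. Seed variables of nodes costing more than the budget are fixed to zero. We do not normalize benefits, since only ratios matter.

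Fix a realization $G$ with a set $U$ of *candidates* and a disjoint set $W$ of *targets*. For $u\in U$ and $v\in W$, let $A(u,v)=1$ if $u$ reaches $v$, and $A(u,v)=0$ otherwise.

**Definition 1 (Formulation).** A formulation of $G$ is a finite system of *rows*

$$\sum_j\alpha_{ij}z_j\le h_i+\sum_j\gamma_{ij}z_j \tag{1}$$

in nonnegative variables, with $\alpha,\gamma,h\ge0$ and no variable on both sides of a row. The variables include the *seed variables* $s_u\in[0,1]$ and an *activation variable* $x_v$ for each $v\in W$. The rows include $x_v\le1$.

We require *validity*: for each $u\in U$ there is a solution $z^u$ with $s=e_u$ and with $x_v=1$ whenever $A(u,v)=1$. The *size* is the number of non-zero coefficients and constants.

Benefits enter only through the objective $\sum_v b(v)x_v$. In a two-stage program, each realization has its own formulation, and only the seed variables are shared. The *integrality gap* is the optimum of the linear relaxation divided by the CTVM optimum.

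**Definition 2 (Shallow and Horn formulations).** The *dependency graph* has an arc from variable $j$ to row $i$ if $\gamma_{ij}>0$, and from row $i$ to variable $j$ if $\alpha_{ij}>0$.

- A formulation is *shallow of depth $D$* if this graph is acyclic, its paths have at most $D$ arcs, and seed variables occur on the left only in rows whose right side is constant.
- A formulation is *Horn* if each row has exactly one variable on its left, and that variable is not a seed variable.

T-EXACT has the rows $x_v\le\sum_{u\text{ reaches }v}s_u$ and belongs to both classes. On an acyclic graph, E-EXACT has no cycle constraints. After naming its incoming sums, it reads

$$y_{uv}\le x_u,\qquad x_v\le s_v+\sum_u y_{uv},\qquad s_v+\sum_u y_{uv}\le1 .$$

Its depth is proportional to the length of the longest path, which is two in our network. It keeps constant depth there if we add any cuts with activation variables on the left and with seed variables and a constant on the right.

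On cyclic graphs E-EXACT is not exact as stated in [1]. On a cycle of length $\ell$, the values $y_{uv}=1-1/\ell$ are feasible with no seed at all. Our bounds do not use this defect.

## IV. A Sparse Network with Pseudorandom Unique Paths

### A. Construction Overview

Fix $\delta\in(0,1)$, and let $t\ge2$ be the least integer with $1000\ln(3t^4)\le\delta t$. Then $1000/\delta\le t=O(\delta^{-1}\ln(2/\delta))$. Throughout, $n$ is sufficiently large in terms of $\delta$. Put

$$q=3t^4,\qquad L=\Big\lceil\frac{60}{t}\ln n\Big\rceil,\qquad \eta=\frac5t,$$

$$r=\lceil n^{200/t}\rceil,\qquad M=n^{61/t},\qquad \beta=n^{6/t},\qquad \theta=2n^{-17/t}.$$

A *word* is an element of $[q]^q$, and a *label* is a sequence of $L$ words. Let $X$ be the set of labels, with the uniform measure. The network $G_n$ has $n$ candidates and $n$ targets, each with an independent uniform label.

A *hub* is a sequence of $L$ pairs (position, symbol). A label *matches* the hub if, for every $\ell$, its $\ell$-th word has the $\ell$-th symbol at the $\ell$-th position. Each candidate has an edge to every hub it matches. Each target has an edge from every hub it matches. We delete hubs with no incoming edge.

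There are at most $q^{2L}\le n$ hubs and at most $2nq^L\le n^{1+\delta}$ edges. The number of paths from a candidate to a target is the product, over $\ell$, of the number of positions at which their $\ell$-th words agree.

Let $Z(a,a')=1$ if the labels $a,a'$ give exactly one path, and $Z(a,a')=0$ otherwise. For fixed $a$ and uniform $a'$,

$$\Pr[\text{at least one path}]=\big(1-(1-1/q)^q\big)^L\le(3/4)^L\le n^{-17/t}, \tag{2}$$

$$\zeta:=\Pr[Z(a,a')=1]=(1-1/q)^{(q-1)L}\ge e^{-L}\ge1/M. \tag{3}$$

Define the symmetric kernel $K=Z/\zeta$. It has mean one and takes values in $[0,M]$.

Few pairs are connected, by (2). We show next that no large rectangle contains much more than its share of the uniquely connected pairs. Covering those pairs by large rectangles is therefore nearly as expensive as covering all pairs.

### B. Counting Unique Paths

**Lemma 1.** For independent uniform labels $a_1,\dots,a_t,a'_1,\dots,a'_t$,

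$$\Pr[Z(a_i,a'_j)=1\text{ for all }i,j]\le e^{(1-t^2)L}.$$

*Proof.* The $L$ components are independent, so assume $L=1$. Fix the words $a_1,\dots,a_t$. At position $p$, their symbols partition $[t]$ into $c_p$ classes. Put $\Delta_p=t-c_p$ and $\Delta=\sum_p\Delta_p$.

At position $p$, a uniform word selects each class with probability $1/q$ and no class with probability $1-c_p/q$. It agrees exactly once with every $a_i$ if and only if the selected classes partition $[t]$. Let $\varphi$ be the probability of this event.

Fix such a selection $\mathcal P$ of (position, class) pairs. It uses at most $t$ positions, and $\sum_pc_p=qt-\Delta$. Hence its probability is

$$q^{-|\mathcal P|}\prod_{p\text{ unused}}\Big(1-\frac{c_p}q\Big)\le q^{-|\mathcal P|}\exp\Big(-t+\frac{\Delta+t^2}{q}\Big).$$

At most $\Delta$ pairs have a class of size two or more. Once we choose which of these belong to $\mathcal P$, each remaining index is covered by a singleton class in one of at most $q$ positions. Thus $\sum_{\mathcal P}q^{-|\mathcal P|}\le(1+1/q)^\Delta$, and

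$$\varphi\le\exp\big(-t+(2\Delta+t^2)/q\big).$$

The probability in the lemma is $\mathbb E[\varphi^t]$. The $\Delta_p$ are independent, are at most $t$, and satisfy $\Pr[\Delta_p>0]\le t^2/(2q)$. Since $2t^2/q\le1$,

$$\mathbb E\,e^{2t\Delta_p/q}\le1+\frac{t^2}{2q}\cdot\frac{4t^2}{q}.$$

Therefore $\mathbb E[\varphi^t]\le\exp(-t^2+t^3/q+2t^4/q)\le e^{1-t^2}$. ∎

**Lemma 2.** If $X_1,X_2\subseteq X$ both have measure at least $n^{-2}$, then the mean of $K$ on $X_1\times X_2$ is at most $n^{5/t}$.

*Proof.* Let $\rho$ be the mean of $Z$ on $X_1\times X_2$. Condition on all $a_i\in X_1$ and all $a'_j\in X_2$. By Jensen's inequality, applied twice, the event of Lemma 1 then has probability at least

$$\Big(\mathbb E_{a'}\big(\mathbb E_aZ(a,a')\big)^t\Big)^t\ge\rho^{t^2}.$$

So $n^{-4t}\rho^{t^2}\le e^{(1-t^2)L}$. By (3), $\rho/\zeta\le n^{4/t}e^{L/t^2}\le n^{5/t}$. ∎

### C. Passing to the Sampled Labels

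For a distribution $\nu$ on $X$, write $K(a,\nu)=\mathbb E_{a'\sim\nu}K(a,a')$.

**Lemma 3.** Let $\mathcal N$ be a family of distributions on $X$. Suppose that $\{a:K(a,\nu)>B\}$ has measure less than $n^{-2}$ for each $\nu\in\mathcal N$. Draw independent uniform labels $a_1,\dots,a_n$. With probability at least $1-1/n$,

$$\frac1r\sum_{i\in I}K(a_i,\nu)\le B+1$$

for all $\nu\in\mathcal N$ and all $I\subseteq[n]$ with $|I|=r$.

*Proof.* Let $d=\lceil8M^2\ln(4|X|)\rceil$. By Hoeffding's inequality and a union bound over $X$, each $\nu$ has an empirical distribution $\nu'$ on $d$ points with $|K(a,\nu)-K(a,\nu')|\le1/4$ for all $a\in X$.

The set $\{a:K(a,\nu')>B+1/4\}$ has measure less than $n^{-2}$, and at most $|X|^d$ such sets arise. Each contains $Q$ or more sample points with probability at most $\binom nQn^{-2Q}\le n^{-Q}$. Take $Q=\lceil d\ln|X|/\ln n\rceil+1$. With probability at least $1-1/n$, none of them does.

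In that event, for each $\nu$, all but at most $Q$ sample points have $K(a_i,\nu)\le B+1/2$. Finally, $\ln|X|=O(\ln n)$, so $QM=O(n^{183/t}\ln n)\le r/2$. ∎

We now regard $K$ as a matrix indexed by $U\times W$. It vanishes wherever $A$ does.

**Lemma 4.** The labels can be chosen so that the following hold.

1. Every row and column of $A$ has at most $\theta n$ ones.
2. Every column sum of $K$ lies in $[n/2,2n]$.
3. If $f,g\ge0$ satisfy $\|f\|_1\le F$, $\|f\|_\infty\le F/r$, $\|g\|_1\le F'$ and $\|g\|_\infty\le F'/r$, then $f^{\mathsf T}Kg\le\beta FF'$.
4. After deleting any $O(r^2n^{2-\delta})$ entries of $K$, the remaining entries sum to at least $n^2/4$.

*Proof.* Items 1 and 2 hold with probability $1-o(1)$, by (2), (3) and Chernoff bounds. Item 4 follows from item 2, because $r^2M=O(n^{461/t})=o(n^\delta)$.

For item 3, first apply Lemma 3 to the candidates' labels. Take $B=n^{5/t}$, and let $\mathcal N$ consist of the uniform distributions on sets of measure at least $n^{-2}$. Lemma 2 gives the hypothesis.

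The conclusion implies that, for each set of $r$ candidates, the labels whose mean against that set exceeds $B+1$ have measure less than $n^{-2}$. Apply Lemma 3 again, now to the targets' labels, with $\mathcal N$ the empirical distributions of the sets of $r$ candidates. With probability $1-o(1)$, every $r\times r$ submatrix of $K$ has mean at most $B+2\le\beta$.

The vectors $rf/F$ and $rg/F'$ are convex combinations of indicators of sets of size at most $r$. Since $K\ge0$, item 3 follows. ∎

From now on, $G_n$ denotes a network satisfying Lemma 4.

## V. Near-Optimality of the Size of T-EXACT

Both proofs have the same map. From a small formulation we extract nonnegative rank-one terms that dominate $A$. Terms concentrated on few candidates and few targets affect only $O(r^2)$ pairs per non-zero, and Lemma 4(4) discards those pairs. The other terms are spread out, and Lemma 4(3) forces their total weight to be large.

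Let $\bar s$ be the seed vector equal to $1/n$ on $U$ and zero elsewhere. At $\bar s$, T-EXACT gives $x_v\le\theta$ for every target.

### A. Shallow Formulations

**Theorem 1.** Consider a shallow formulation of $G_n$ with size $N\le n^{2-\delta}$ and depth $D\le n^\eta$. Let $x_v^*$ be the maximum of $x_v$ over its solutions with $s=\bar s/2$. Then

$$\frac1n\sum_{v\in W}x_v^*\ge n^\eta\theta .$$

*Proof.* Delete all seed terms from the left sides, and call the result the *reduced system*. Each $z^u$ still satisfies it. Let $m_v$ be the maximum of $x_v$ in the reduced system at $s=\bar s$.

Halving a solution of the reduced system at $\bar s$ gives a solution of the original system. Indeed, an altered row has a constant right side $h_i$. Its seed terms at $\bar s$ sum to at most $h_i$, by averaging over the $z^u$, and its other terms also sum to at most $h_i$. Unaltered rows survive halving because $h_i\ge0$. Thus $x_v^*\ge m_v/2$, and we work in the reduced system from here on.

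*Step 1: a flow for each pair.* By linear programming duality, each target $v$ has multipliers $\lambda^v\ge0$ such that

$$\sum_i\lambda_i^v\alpha_{ij}\ge\sum_i\lambda_i^v\gamma_{ij}+[\,j=x_v\,]\quad\text{for every non-seed variable }j, \tag{4}$$

$$m_v=\frac1n\sum_{u\in U}\sigma(u,v),\qquad\text{where }\ \sigma(u,v)=\sum_i\lambda_i^v(h_i+\gamma_{i,s_u}). \tag{5}$$

Fix a pair $(u,v)$. On the arc between row $i$ and variable $j$, place the *load* $\lambda_i^vz_j^u$ times the corresponding coefficient. Also inject the amount $\lambda_i^vh_i$ at row $i$.

At each row, inflow including the injection is at least outflow, because $z^u$ is feasible. The same holds at each non-seed variable by (4), with a surplus of at least $z^u_{x_v}$ at $x_v$. The only seed variable that emits flow is $s_u$.

The dependency graph is acyclic, so the loads decompose into weighted paths. Each path starts at $s_u$ or at an injection, and ends at a node with surplus. We record three facts.

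- The paths have total weight $\sigma(u,v)$, so the total load on all arcs is at most $D\sigma(u,v)$.
- The paths starting at injections have total weight at most $m_v$, by (5).
- If $A(u,v)=1$, the paths ending at $x_v$ have total weight at least one.

*Step 2: marking.* For each variable $j$, let $U_j$ consist of $r$ candidates $u$ with the largest values $z_j^u$. For each row $i$, let $W_i$ consist of $r$ targets $v$ with the largest values $\lambda_i^v$. Break ties arbitrarily.

Relative to a pair $(u,v)$, variable $j$ is *marked* if $u\in U_j$, and row $i$ is *marked* if $v\in W_i$. An arc is *light* if neither end is marked. The pair is *exceptional* if $x_v$ is marked or some arc has both ends marked. There are at most $nr+Nr^2$ exceptional pairs.

Let $(u,v)$ be a non-exceptional pair with $A(u,v)=1$. The variable $s_u$ is marked and $x_v$ is not. So every path from $s_u$ to $x_v$ contains a segment $j\to i\to j'$ with $j$ marked and $j'$ unmarked. Row $i$ is unmarked, since otherwise the pair would be exceptional. Hence the arc $i\to j'$ is light.

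Write $\Lambda(u,v)$ for the total load on light arcs. Step 1 now gives

$$1\le m_v+\Lambda(u,v). \tag{6}$$

*Step 3: summation.* Consider the arc between row $i$ and variable $j$. Its contribution to $\Lambda(u,v)$ is its coefficient times $f(u)g(v)$, where

$$f(u)=z_j^u\,[u\notin U_j],\qquad g(v)=\lambda_i^v\,[v\notin W_i].$$

These vectors satisfy Lemma 4(3) with $F=\sum_uz_j^u$ and $F'=\sum_v\lambda_i^v$. The coefficient times $FF'$ is the load on this arc summed over all pairs. Summing over arcs,

$$\sum_{u,v}K(u,v)\Lambda(u,v)\le\beta D\sum_{u,v}\sigma(u,v)=\beta Dn\sum_vm_v .$$

Multiply (6) by $K(u,v)$ and sum over the non-exceptional pairs. By items 2 and 4 of Lemma 4,

$$\frac{n^2}4\le(2+\beta D)\,n\sum_vm_v .$$

It follows that

$$\frac1n\sum_vx_v^*\ge\frac1{24\beta D}\ge\frac{n^{-11/t}}{24}\ge n^\eta\theta.\qquad∎$$

Theorem 1 maximizes each activation separately. We turn it into an integrality gap using a general distribution over realizations, as the model of [1] permits.

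Let $G^0,\dots,G^{n-1}$ be obtained from $G_n$ by cyclically shifting the names of the targets, and let each occur with probability $1/n$. Candidates cost one, all other nodes cost two, and the budget is one.

**Corollary 1.** Choose for each $G^\ell$ a shallow formulation of size at most $n^{2-\delta}$ and depth at most $n^\eta$. Then there is a benefit vector for which the resulting two-stage program has integrality gap at least $n^\eta$. For the same benefit vector, T-EXACT has gap one.

*Proof.* Apply Theorem 1 to every $G^\ell$ and average. Some target $v$ has $x_v^*$ at least $n^\eta\theta$ on average over $\ell$. Give $v$ benefit one and all other nodes benefit zero.

The vector $\bar s/2$ is within budget, and different realizations share no other variables. So the relaxation has value at least $n^\eta\theta$.

An affordable seed set contains at most one candidate. That candidate reaches $v$ in at most a $\theta$ fraction of the realizations, by Lemma 4(1). Finally, when $\sum_us_u\le1$, the relaxed objective of T-EXACT is linear in $s$, so it is maximized by a single seed. ∎

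### B. Horn Formulations

For Horn formulations we can remove both the depth bound and acyclicity, and one realization suffices.

For a vector $f\ge0$ with $n$ entries, let $\tau$ be its $r$-th largest entry. Define its *peak* $\pi(f)=\max(f-\tau,0)$, entrywise. The map $\pi$ is continuous, and $\pi(f)$ has fewer than $r$ non-zero entries. The remainder $f-\pi(f)=\min(f,\tau)$ has at least $r$ entries equal to $\tau$. It is therefore *spread*: its maximum entry is at most $1/r$ of its sum.

**Theorem 2.** Every Horn formulation of $G_n$ of size at most $n^{2-\delta}$ has a solution with $s=\bar s$ and

$$\sum_{v\in W}x_v\ge\frac n{4\beta}\ge n^\eta\theta n .$$

Consequently, with unit costs, budget one, and benefit one exactly on the targets, its integrality gap is at least $n^\eta$. T-EXACT has gap one on this instance.

*Proof.* Scale each row so that its left coefficient is one, and discard variables that occur in no row. For each non-seed variable add a row $z_j\le R$, with $R$ large enough to preserve all the $z^u$. Raise every constant by $\epsilon>0$. We prove the bound for this system; compactness then lets $\epsilon$ tend to zero.

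*Step 1: linearization.* Let $\bar z$ maximize the sum of the non-seed variables at $s=\bar s$. Each non-seed variable is the left side of a tight row, since otherwise it could be increased. Keep one such row per variable.

Introduce a variable $z_0$ with the row $z_0\le\sum_{u\in U}s_u$, and replace each constant $h$ by $hz_0$. Set $z_0=1$ in $\bar z$ and in every $z^u$. With $z$ now denoting the non-seed variables and $s$ restricted to $U$, the kept rows have the form

$$z\le\Gamma z+Es,\qquad\Gamma,E\ge0,$$

with equality at $(\bar s,\bar z)$. Together, $\Gamma$ and $E$ have $O(n^{2-\delta})$ non-zeros.

The row of $\Gamma$ for $z_0$ is zero. On the other coordinates, $\bar z$ is positive and strictly exceeds the contribution of those coordinates to $\Gamma\bar z$, because all constants were positive. So $\Gamma$ has spectral radius less than one, and $H=(I-\Gamma)^{-1}$ is nonnegative.

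Put $Y=HE$ and $B(u,v)=Y(x_v,u)$. Then $z^u\le Ye_u$ and $\bar z=Y\bar s$. Hence

$$B\ge A,\qquad\sum_{u,v}B(u,v)=n\sum_v\bar x_v. \tag{7}$$

*Step 2: decomposition.* Consider the map $P\mapsto\pi(\Gamma P+E)$, with $\pi$ applied to each matrix row. It is continuous and sends the box $0\le P\le Y$ into itself, since $\Gamma Y+E=Y$. By Brouwer's theorem it has a fixed point $P$.

Let $\Phi=\Gamma P+E-P$. Every row $\Phi_j$ is nonnegative and spread. Every row of $P$ has fewer than $r$ non-zeros, so $\Phi$ has $O(rn^{2-\delta})$ non-zeros in total.

From $(I-\Gamma)P+\Phi=E$ we get $Y=P+H\Phi$. Define $g_j(v)=H(x_v,j)$. Then

$$B(u,v)=P(x_v,u)+\sum_j\Phi_j(u)\,\pi(g_j)(v)+\underbrace{\sum_j\Phi_j(u)\,\big(g_j-\pi(g_j)\big)(v)}_{B_1(u,v)} .$$

The first two terms are non-zero on only $O(r^2n^{2-\delta})$ pairs. On every other pair with $K(u,v)>0$, we have $B_1(u,v)=B(u,v)\ge1$. Moreover, $B_1$ is a sum of products of two spread vectors, and $B_1\le B$. Items 4 and 3 of Lemma 4, followed by (7), give

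$$\frac{n^2}4\le\sum_{u,v}K(u,v)B_1(u,v)\le\beta\sum_{u,v}B_1(u,v)\le\beta n\sum_v\bar x_v .$$

This proves the first claim.

A candidate reaches at most $\theta n$ targets. So does a hub, because it has an incoming edge, and a target reaches only itself. The CTVM optimum is therefore at most $\theta n$. With budget one, the relaxed objective of T-EXACT is again linear in $s$. ∎

The exponent $\eta$ is optimal for this network up to the factor $O(\ln(2/\delta))$. The Horn formulation that sums along edges has size $O(n^{1+\delta})$, and it counts each seed at most $q^L\le n^\delta$ times at each target.

### C. Consequence for Linear Circuits

A *nonnegative linear circuit* is an acyclic circuit whose gates form linear combinations with nonnegative real weights. SUM-circuits are the case of unit weights. Size is the number of wires.

**Corollary 2.** The reachability matrix $A$ of $G_n$ has an OR-circuit of depth two and size at most $n^{1+\delta}$. Every nonnegative linear circuit computing a matrix $B$ with $A\le B\le n^\eta A$ has size $\Omega(n^{2-\delta})$.

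*Proof.* The network is itself the OR-circuit. Given a circuit for $B$, bound each gate's variable by its defining combination. Bound each $x_v$ by the corresponding output and by one. Since $B\ge A$, this is a valid Horn formulation, and its size is linear in $n$ plus the number of wires.

At $\bar s$ it forces $\sum_vx_v\le n^\eta\theta n=2n^{1-12/t}<n/(4\beta)$. By Theorem 2, its size exceeds $n^{2-\delta}$. ∎

Taking $B=A$ and letting $\delta$ tend to zero slowly gives a ratio of $n^{1-o(1)}$ between SUM and OR complexity. The ratio never exceeds $O(n)$.

## VI. Conclusion

Among shallow and Horn formulations that do not depend on the benefits, the exponent two in the size of T-EXACT cannot be lowered without a polynomial loss in the relaxation. This holds even when the cascade graph has nearly linearly many edges. The bounds are asymptotic, and we have not optimized the constants.

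A small and strong program must therefore leave these classes. One way is to build the constraints from the benefits, as TipTop does by sampling. Another may be to use subtraction, and we have not ruled this out. A linear circuit with signed weights for $A$ yields a system of comparable size that is as strong as T-EXACT on the candidates. An unrestricted version of Theorem 1 would thus separate OR-circuits from general linear circuits over the reals, which we leave open.
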